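# Fully Energy-Efficient Backoff in Multi-Hop Networks: Constant Local Throughput under Bounded Growth or without Hidden Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single shared channel, backoff can achieve constant throughput under adversarial arrivals and jamming while each packet sends and listens only polylogarithmically often. Bender, Fineman, Gilbert, Kuszmaul, and Young proved this and asked whether it remains possible in a multi-hop network. There, packets hear different things in the same slot, and a transmission can be destroyed by interference that its sender cannot hear.

We answer yes for two classes of static networks. The first consists of networks of bounded growth, with hidden terminals allowed. It includes unit disk radio networks and the planar uniform-power SINR model with path-loss exponent above 2. The second consists of arbitrary conflict graphs, in which a packet can hear everything that interferes with it. Packets distinguish silence from noise and learn of their own success. In the first class they also know the growth bound. An adaptive, non-reactive adversary injects packets and jams each location separately.

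If the load near a packet, counting packets and jammed slots, is at most $L$, then with high probability in $L$ the packet succeeds within $O(L)$ slots and $O(\log^2L)$ channel accesses. The size of the network plays no role. Under bounded growth, the algorithm is also stable when every neighborhood receives packets and jamming at a small constant rate. We prove that the energy bound is optimal for this latency guarantee in radio networks, and that no algorithm has the guarantee if hidden terminals and unbounded growth are both allowed.

## 1 Introduction

In contention resolution, packets arrive over time and must each be transmitted on a shared medium without colliding. A good protocol uses only a constant number of slots per packet. On battery-powered devices it should also keep the radio off almost always, since both sending and listening cost energy.

Bender, Fineman, Gilbert, Kuszmaul, and Young [4] showed that these goals are compatible on a single channel, even under jamming. With $N$ packets and $J$ jammed slots, their algorithm uses $O(N+J)$ slots and $O(\log^4(N+J))$ channel accesses per packet, with high probability. They call a protocol that rarely sends and rarely listens *fully energy-efficient*, and they leave the multi-hop setting as an open problem.

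*What changes beyond one hop.* There are three new difficulties.

First, there is no common feedback. One packet may hear silence and speed up while its neighbor hears noise and slows down.

Second, silence no longer means that sending is safe. Two senders that cannot hear each other may collide at a receiver between them. This is the *hidden terminal* problem [15]. The receiver may also be jammed without the sender noticing.

Third, a large network may never empty, and parts of it may be overloaded forever. A useful guarantee has to be local. Yet a packet's neighbors can be obstructed by their neighbors, and so on across the network.

*Past work.* There are multi-hop protocols with constant throughput under jamming [13, 14], and others with latency proportional to local traffic plus a logarithmic term [11]. They use the radio in every slot, and they need an estimate of the network size in these settings.

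*This paper.* We give a simple algorithm, Wary Backoff, that is fully energy-efficient and has constant local throughput. It works if the network has bounded growth, and it works if the network has no hidden terminals. We also show that the two hypotheses cannot both be dropped. The algorithm uses no control messages, identifiers, global clock, or estimate of the network size.

### 1.1 Model

A network has a finite set $X$ of **sites**. Time is divided into synchronized slots. A packet is injected at a site and remains there, **active**, until it succeeds. A site can hold many packets, and we identify a packet with its site when measuring distances. Packets are indistinguishable and use independent private coins. Each slot has three steps.

1. The adversary, knowing the entire past, injects finitely many packets and chooses a set $Z_t\subseteq X$ of **jammed** sites.
2. Each active packet flips its coins and then sleeps, sends, or listens. Sending and listening are **channel accesses**.
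3. Each listener hears **silence** or **noise**. Each sender either **succeeds** and departs, or fails.

The adversary is thus adaptive but not reactive: it chooses $Z_t$ before seeing who sends. As in [4], a sender learns whether it succeeded, and the energy of receivers is not counted. As in [11, 14], the task is medium access: a packet needs one successful transmission, and routing is not considered.

We study two kinds of rules for step 3.

*Networks of bounded growth.* Let $d$ be a metric on $X$. Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing, with $\varphi(r)=1$ for $r\le1$. A packet $u$ is **clear** in slot $t$ if

$$\sum_{v\ne u\text{ sending}}\varphi(d(u,v))+\sum_{z\in Z_t}\varphi(d(u,z))<1 .$$

We impose only two rules.

- **(R1)** A clear packet succeeds if it sends, and hears silence if it listens.
- **(R2)** A listener hears noise if another packet within distance 1 sends.

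The adversary decides all other outcomes, after seeing the coins. In particular, interference may reach much farther than hearing does.

A set of sites is **separated** if its pairwise distances exceed 1. The network is **$\kappa$-bounded** if

$$\sum_{y\in Y}\varphi\big(d(x,y)/3\big)\le\kappa\qquad\text{for every site $x$ and every separated set $Y$.}$$

A packet is **near** $x$ if it is within distance 1 of $x$. The **load** at $x$ during an interval $I$ of slots is

$$\Lambda_x(I)=\sum_{v\text{ active during }I}\varphi\big(d(x,v)/3\big)+J_x(I),\qquad J_x(I)=\sum_{t\in I}\min\Big\{1,\sum_{z\in Z_t}\varphi\big(d(x,z)/3\big)\Big\}.$$

Each packet is counted once, however long it stays. This model is patterned on that of [11]. It includes the following cases.

- *The single channel.* There is one site, $\kappa=1$, and the load counts packets and jammed slots. A listener treats another packet's success as noise.
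- *Radio networks.* The sites are the vertices of a connected graph, and a packet is addressed to one or more neighbors. It succeeds if no addressee is jammed and no other packet at or adjacent to an addressee sends. A listener hears silence exactly when its site is unjammed and no packet at or adjacent to it sends. Let $d$ be hop distance and $\varphi(r)=\mathbf 1[r\le2]$. Then the load counts packets and jammed slots within six hops, and $\kappa$ is the largest independence number of a six-hop ball. Unit disk graphs of any density have $\kappa\le169$.
- *SINR networks.* The sites lie in the plane. Senders and jammers have unit power, which decays as $r^{-\alpha}$ with $\alpha>2$. A listener hears noise when it receives total power at least 1. Links have length at most $\ell$ and tolerate interference up to some fixed $\eta>0$. Take $\varphi(r)=\min\{1,(\rho/r)^\alpha\}$ with $\rho=\max\{1,2\ell,2\eta^{-1/\alpha}\}$. A clear packet receives power below $\rho^{-\alpha}\le1$, and its receiver suffers interference below $(2/\rho)^\alpha\le\eta$. Summing over annuli bounds $\kappa$ in terms of $\alpha$ and $\rho$.

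*Conflict graphs.* Here $X$ is the vertex set of an arbitrary graph. Two packets **conflict** if their sites are equal or adjacent. A packet is **clear** if its site is unjammed and no conflicting packet sends. A clear sender succeeds, and a listener hears silence exactly when it is clear. Thus there are no hidden terminals.

A packet is **near** $x$ if it is at $x$. We let $J_x(I)$ count the slots of $I$ in which $x$ is jammed. The load $\Lambda_x(I)$ is $J_x(I)$ plus the number of packets at or adjacent to $x$ that are active during $I$.

*Local throughput.* In either model, let $B_x(I)$ be the number of slots of $I$ in which some packet that was injected near $x$ during $I$ is active. The ratio $\Lambda_x(I)/B_x(I)$ is a local version of implicit throughput [4, 5].

### 1.2 Main results

Fix a constant $c\ge2$. The algorithm takes $c$ and $\kappa$ as parameters. For conflict graphs we set $\kappa=1$, whatever the graph. Below, $M=O(c\kappa^2)$ is an integer. The threshold $T_0$ and all hidden constants in the upper bounds depend only on $c$ and $\kappa$. Logarithms are base 2 unless indicated.

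**Theorem 1.1 (Local throughput).** *Run Wary Backoff in a $\kappa$-bounded network or a conflict graph. Let $x$ be a site and $I$ an interval of $T\ge T_0$ slots. With probability at least $1-T^{-c}$,*

$$B_x(I)\le T/10+M\,\Lambda_x(I).$$

*This holds conditioned on any history up to and including the adversary's move in the first slot of $I$.*

So the local throughput is $\Omega(1)$ whenever $B_x(I)\ge T/2$. Keeping a place busy requires a proportional number of packets or jammed slots around that place.

**Theorem 1.2 (Energy).** *For every $T\ge2$, a given packet makes $O(\log^2T)$ channel accesses in its first $T$ slots, with probability at least $1-T^{-c-2}$.*

**Corollary 1.3 (Latency and energy in terms of local load).** *In either model, let $u$ be a packet at site $x$, let $L\ge T_0$ be an integer, and let $I$ be the $2ML$ slots starting with $u$'s injection. With probability at least $1-L^{-c}$, if $\Lambda_x(I)\le L$, then $u$ succeeds during $I$ after $O(\log^2L)$ channel accesses.*

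**Corollary 1.4 (The single channel).** *On a single channel, consider the $t$-th slot that has an active packet, where $t\ge T_0$. Let $N_t$ and $J_t$ count the arrivals and jammed slots up to then. With probability at least $1-2t^{-c}$, if this slot exists, then $(N_t+J_t)/t=\Omega(1)$ and a given packet has made $O(\log^2(N_t+J_t))$ accesses.*

This recovers the throughput theorem of [4] for adaptive adversaries and lowers the exponent in its energy bound from 4 to 2.

For infinite streams, call the adversary **$(\lambda,S)$-limited** if, for every site $x$ and every interval $I$ of $S$ slots, it injects at most $\lambda S$ packets near $x$ and $J_x(I)\le\lambda S$. The limit is local, so the total injection rate can grow in proportion to the area of the network. The **age** of an active packet is the number of slots in which it has been active.

**Theorem 1.5 (Stability under adversarial queuing).** *Consider a $\kappa$-bounded network and a $(\lambda,S)$-limited adversary with $\lambda\le1/(13\kappa M)$. For every site $x$, slot $t$, and integer $L\ge\max\{S,T_0\}$,*

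$$\Pr[\text{some packet near $x$ has age at least $L$ in slot $t$}]\le L^{-c}.$$

*Hence, at any given place and time, with high probability in $S$, the backlog is $O(S)$, and the packets injected there and then finish in $O(S)$ slots with $O(\log^2S)$ accesses each.*

### 1.3 Limits

Call an algorithm **$(M',T')$-responsive** on a network if the following holds for every adversary, packet $u$, and $T\ge T'$. With probability at most $1/T$, the packet fails to succeed in its first $T$ slots even though the load at its site during those slots is at most $T/M'$. By Theorem 1.1, Wary Backoff is $(2M,T_0)$-responsive in both models.

**Theorem 1.6 (Lower bounds).** *Fix $M'$ and $T'$.*

*(a) On the radio network with one edge, every $(M',T')$-responsive algorithm makes a lone packet send $\Omega(\log^2L)$ times in expectation while its receiver is jammed for $L$ slots.*

*(b) There is an $n$ such that no algorithm is $(M',T')$-responsive on the radio network that is a star with $n$ leaves, even if the algorithm knows $n$.*

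*Reactive jamming.* The algorithm of [4] also handles an adversary that jams after seeing who sends. Ours does not. When receivers can be jammed unheard, no algorithm can combine the two guarantees. Suppose a lone packet sends $\operatorname{polylog}T$ times while its receiver is jammed for $T$ slots. A reactive adversary can give it the same view, and the same delay, with only $\operatorname{polylog}T$ jammed slots.

## 2 Related Work

*A single channel.* Awerbuch, Richa, and Scheideler [2] and Chang, Jin, and Pettie [8] use multiplicative updates to obtain constant throughput under jamming, listening in every slot. Bender, Kopelowitz, Pettie, and Young [6] need only $O(\log\log^*N)$ expected accesses, but use control messages and assume no jamming. Our starting point is [4]. From it we take the idea of driving multiplicative updates by sparse random samples of the channel, with listening more frequent than sending. Bender et al. [3] study another source of divergent views, an adversarial scheduler, and show that it rules out constant efficiency.

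*Jamming in multi-hop networks.* Richa, Scheideler, Schmid, and Zhang [14] obtain constant throughput, summed over all nodes, in unit disk graphs whose nodes always have something to send. They require uniform jamming on a connected graph, or sufficiently dense neighborhoods. Their protocol has a parameter that depends on the network size and the jammer's window. Ogierman et al. [13] treat the SINR model. Neither protocol sleeps. In one respect [14] is stronger than our result: it tolerates jamming of any constant fraction of the slots below 1, whereas Theorem 1.5 needs a small fraction.

*Dynamic arrivals in multi-hop networks.* The closest latency bound is due to Halldórsson, Tonoyan, Wang, and Yu [11]. In their bounded-growth model with carrier sensing and acknowledgments, a node finishes in time linear in the number of nearby nodes plus $\log n$. Their nodes sense in every round, halve their sending probability on a busy channel, and know a polynomial bound on the network size $n$. They allow some changes of topology, which we do not, and they have no jammer. Kesselheim [12] obtains stable multi-hop scheduling from static algorithms, also without jamming.

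*Techniques.* A packet's task resembles Drucker's problem of predicting a single zero in a sparse adversarial bit sequence [10]. Lemma 5.5 is a weighted form of the random-ordering proof of the Caro–Wei bound [1]. Theorem 1.6(b) follows the strategy of the lower bounds for protocols that never listen [7, 9]: show that each packet sends often, then saturate the channel with random arrivals.

## 3 The Wary Backoff Algorithm

Set

$$\varepsilon=2^{-20}\kappa^{-2},\qquad \delta=\varepsilon/16,\qquad K=\lceil 32(c+2)/\delta\rceil,\qquad M=50K.$$

We have not tried to optimize these constants. Each packet divides its own life into epochs and keeps one number $q\in(0,\varepsilon]$, its **confidence**.

> **Wary Backoff for packet $u$**
>
> For epochs $j=1,2,\dots$: set $r\leftarrow j/2^j$ and $q\leftarrow\varepsilon/j^2$. Then, in each of the next $K2^j$ slots:
>
> - **Send** with probability $rq$. If the send fails, set $q\leftarrow q/2$.
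> - If not sending, **listen** with probability $r$.
>   - On noise, set $q\leftarrow q/2$.
>   - On silence, set $q\leftarrow\min\{(1+\delta)q,\ \varepsilon\}$.

The sampling rate $r$ depends only on age, which makes the energy bound immediate. Confidence rises slowly and falls quickly, so it grows only when nearly all samples are silent. Each reset is large enough to allow recovery within one epoch, yet all resets together sum to less than $2\varepsilon$.

## 4 Technical Overview

We do not track the convergence of contention, which need not settle anywhere. We instead bound the total sending probability around one site, summed over an interval. Call this the *traffic*.

*What a packet needs.* A packet very likely succeeds in any epoch in which it is clear in all but a $\delta/24$ fraction of the slots (Section 5.2). So we must show that when the load is small, the traffic per slot is well below $\delta$.

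*What a packet promises.* A packet cannot lose more confidence than it has gained. As a result, only an $O(\delta)$ fraction of its traffic falls in slots where it would hear a neighbor, apart from an additive $O(\varepsilon)$ (Section 5.3). This holds whatever the rest of the network does. In a conflict graph all other sends succeed, so the traffic is proportional to the number of packets (Section 5.4).

*Hidden terminals.* In a $\kappa$-bounded network, sends can fail in silence. Call a packet *quiet* if the total sending probability within distance 1 of it is at most $2\varepsilon$, and *loud* otherwise. Geometry alone bounds the quiet traffic by $2\varepsilon\kappa$ per slot, and the promise above bounds loud traffic by quiet traffic.

This is not yet enough, since $\varepsilon\kappa$ exceeds $\delta$. Lowering $\varepsilon$ does not help by itself, because $\delta$ falls with it. However, a quiet send fails only if it coincides with jamming or with other traffic. Applying the crude bound to both parties shows that the traffic not paid for by departures or jamming is only $O(\varepsilon^2\kappa^2)$ per slot. For small $\varepsilon$ this is far below $\delta$ (Section 5.5). The crude bound assumes nothing about packets farther away, so the chain of dependence ends there.

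*Proof organization.* Section 5.6 turns the traffic bound into Theorem 1.1. Sections 5.7–5.9 treat energy, stability, and the lower bounds.

## 5 Analysis

### 5.1 Preliminaries

Through Section 5.6, fix a site $x$ and an interval $I$ of $T$ slots. Write $\Lambda=\Lambda_x(I)$ and $J=J_x(I)=\sum_{t\in I}J(t)$.

Let $\mathbb E_t$ and $\Pr_t$ condition on the past and on the adversary's move in slot $t$. Under this conditioning, packets send independently. Packet $v$ sends with probability $p_v=r_vq_v\le\varepsilon/2$. We usually omit $t$, and sums over $v$ within a slot range over active packets.

An event holds **with overwhelming probability (w.o.p.)** if it fails with probability $\exp(-T^{\Omega(1)})$. These bounds, and all $o(T)$ terms, depend only on $c$ and $\kappa$.

**Fact 5.1.** *For $t\in I$, let $W_t$ be determined by the end of slot $t$.*

*(a) If $\mathbb E_te^{W_t}\le1$ for all $t$, then w.o.p. $\sum_tW_t\le\sqrt T$.*

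*(b) If $|W_t|=O(T^{1/4})$ for all $t$, then w.o.p. $|\sum_t(W_t-\mathbb E_tW_t)|\le T^{7/8}$.*

Part (a) is Markov's inequality for $\exp(\sum_t W_t)$. Part (b) is Azuma's inequality.

*Weights.* In a $\kappa$-bounded network, let

$$f(y)=\varphi(d(x,y)/2),\qquad g(y)=\varphi(d(x,y)/3).$$

In a conflict graph, let $f=g$ be the indicator of $x$ and its neighbors. In both cases $f\le g$.

*Exposure.* In a $\kappa$-bounded network, $v$ is **exposed** if another packet within distance 1 sends. In a conflict graph, $v$ is exposed if it is not clear. Let $h_v$ indicate exposure. In both models $h_v$ is determined by $Z_t$ and the set of senders, and an exposed listener hears noise.

For a weight $F:X\to[0,1]$, define

$$P_F(t)=\sum_vF(v)p_v,\qquad H_F(t)=\sum_vF(v)p_vh_v,\qquad A_F=\sum_{v\text{ active during }I}F(v).$$

Let $P_F$ and $H_F$ be the sums of $P_F(t)$ and $H_F(t)$ over $t\in I$. Note that $\Lambda=A_g+J$.

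*Pressure.* The **pressure** in slot $t$ is $\pi_t=\min\{1,\,P_f(t)+J(t)\}$. It is known before the coins of slot $t$ are flipped. For every packet $u$ near $x$,

$$\Pr\nolimits_t[u\text{ is not clear}]\le\pi_t. \tag{1}$$

In a conflict graph this is a union bound. In a $\kappa$-bounded network, we have $\varphi(d(u,y))\le f(y)$ for every site $y$. Indeed, $f(y)=1$ if $d(x,y)\le2$, and otherwise $d(u,y)\ge d(x,y)/2$. Now (1) is trivial if $J(t)=1$, and follows from Markov's inequality otherwise.

### 5.2 Progress in a calm epoch

Epoch $j$ of a packet near $x$ is **calm** if the pressure summed over its $K2^j$ slots is at most $(\delta/24)K2^j$. The packet is **unlucky at $j$** if this epoch is calm and the packet has not succeeded by its end. Let $b=4(c+2)$.

**Lemma 5.2 (Packets are rarely unlucky).** *Conditioned on the history up to its injection, a packet near $x$ is unlucky at $j$ with probability at most $2^{-bj}$.*

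*Proof.* Condition on any history in which the packet $u$ begins epoch $j$. During the epoch, let $\Psi=\varepsilon/q$ until $u$ succeeds, and let $\Psi=0$ afterwards. Initially $\Psi=j^2$, and $\Psi\ge1$ until $u$ succeeds.

Consider one slot. Condition also on the other packets' coins, which determine whether $u$ is clear.

If $u$ is not clear, it accesses the channel with probability at most $2r$, and an access at most doubles $\Psi$. The expected new value is at most $(1+2r)\Psi$.

If $u$ is clear, then $\Psi$ cannot increase. When $q\ge\varepsilon/2$, the packet succeeds with probability $rq\ge r\delta/4$. When $q<\varepsilon/2$, it listens with probability at least $r/2$, and then $\Psi$ is multiplied by $1/(1+\delta)\le1-\delta/2$. Either way, the expected new value is at most $(1-r\delta/4)\Psi$.

By (1), the new value $\Psi'$ satisfies

$$\mathbb E_t\Psi'\le\Psi\exp\big(r(3\pi_t-\delta/4)\big).$$

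Hence $\Psi\exp\big(r\sum_t(\delta/4-3\pi_t)\big)$, with the sum over the elapsed slots of the epoch, is a nonnegative supermartingale. If $u$ is unlucky, its final value is at least $\exp(rK2^j\delta/8)\ge e^{bj}$. By Markov's inequality, this has probability at most $j^2e^{-bj}\le2^{-bj}$. ∎

### 5.3 Little traffic is exposed

**Lemma 5.3 (Exposed traffic).** *In either model, for every fixed $F:X\to[0,1]$, w.o.p.*

$$H_F\le8\delta P_F+12\varepsilon A_F+2\sqrt T.$$

*Proof.* Let $a_v$ indicate that $v$ accesses the channel, and let $\ell_v$ indicate that it listens. Regard $q_v$ as dropping to 0 when $v$ succeeds.

An access while exposed lowers $q_v$ by at least $q_v/2$. A listen raises it by at most $\delta q_v$. Its value at the start of $I$, plus all increases due to resets, is at most $\varepsilon+\sum_j\varepsilon/j^2\le3\varepsilon$. Since $q_v$ stays nonnegative,

$$\sum_{t\in I}q_v(a_vh_v-2\delta\ell_v)\le6\varepsilon .$$

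So the variables $U_t=\sum_vF(v)q_v(a_vh_v-2\delta\ell_v)$ satisfy $\sum_{t\in I}U_t\le6\varepsilon A_F$ in every execution.

Now fix a slot and condition on its set of senders. This fixes every $h_v$, and each non-sender listens independently with probability $r_v$. The conditional expectation of $e^{-U_t}$ is therefore a product over packets, with three kinds of factors.

- A sender contributes $e^{-F(v)q_vh_v}\le e^{-F(v)p_vh_v/2}$.
- An exposed non-sender contributes $1-r_v(1-e^{-y})$, where $y=(1-2\delta)F(v)q_v\le1$. Since $1-e^{-y}\ge0.6y$, this is at most $e^{-F(v)p_v/2}$.
- An unexposed non-sender contributes $1+r_v(e^{2\delta F(v)q_v}-1)\le e^{4\delta F(v)p_v}$.

Thus $\mathbb E_t\exp\big(H_F(t)/2-4\delta P_F(t)-U_t\big)\le1$. By Fact 5.1(a), w.o.p. $H_F/2\le4\delta P_F+6\varepsilon A_F+\sqrt T$. ∎

### 5.4 Pressure in conflict graphs

**Lemma 5.4 (Total pressure without hidden terminals).** *In a conflict graph, w.o.p. $\sum_{t\in I}\pi_t\le8\Lambda+o(T)$.*

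*Proof.* Let $s_v$ indicate that $v$ sends, and let $\sigma=\sum_{t\in I}\sum_vg(v)s_v$. We have $\mathbb E_te^{p_v/2-s_v}\le1$ for each $v$. By independence and Fact 5.1(a), w.o.p. $P_g/2\le\sigma+\sqrt T$.

Unexposed senders succeed, so they contribute at most $A_g$ to $\sigma$.

To count exposed senders, order the active packets at the start of each slot. Let $h_v^-$ indicate that $v$'s site is jammed or that a conflicting packet earlier in the order sends. Define $h_v^+$ in the same way using later packets. Then $h_v^\pm\le h_v\le h_v^-+h_v^+$.

Reveal the sending decisions in order. The value $h_v^-$ is known before $s_v$, and $\mathbb E_te^{s_v-2p_v}\le1$. Using $h_v^-\le h_v$, we obtain

$$\mathbb E_t\exp\Big(\sum_vg(v)h_v^-s_v-2H_g(t)\Big)\le1 .$$

Revealing the decisions in reverse order gives the same inequality for $h^+$. By Fact 5.1(a), w.o.p. $\sigma\le A_g+4H_g+2\sqrt T$.

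Together with Lemma 5.3, this gives

$$P_g/2\le A_g+32\delta P_g+48\varepsilon A_g+o(T).$$

Since $32\delta\le1/4$ and $48\varepsilon\le1$, we get $P_g\le8A_g+o(T)$. Finally, $\sum_t\pi_t\le P_g+J$. ∎

### 5.5 Pressure in networks of bounded growth

In this subsection the network is $\kappa$-bounded. The **contention** at $v$ is

$$C_v=\sum_{v':\,d(v,v')\le1}p_{v'},$$

where the sum includes $v$. Packet $v$ is **quiet** in a slot if $C_v\le2\varepsilon$, and **loud** otherwise. Split $P_F(t)=Q_F(t)+R_F(t)$ into the contributions of quiet and loud packets, respectively. Let $Q_F$ and $R_F$ be the sums over $I$.

Call a weight $F:X\to[0,1]$ **local** if its sum over every separated set is at most $\kappa$. The weights $f$ and $g$ are local. So is $w(\cdot,y)$ for every site $y$, where $w(v,y)=\varphi(d(v,y))$.

**Lemma 5.5 (Packing).** *For a local weight $F$, in every slot, $\sum_vF(v)p_v/C_v\le\kappa$. Consequently, for every $\theta>0$,*

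$$\sum_{v:\,C_v\le\theta}F(v)p_v\le\theta\kappa .$$

*In particular, $Q_F(t)\le2\varepsilon\kappa$.*

*Proof.* Give each packet $v$ an independent exponential clock of rate $p_v$. Select $v$ if its clock rings first among the packets within distance 1 of it. This has probability $p_v/C_v$. The selected packets occupy distinct sites that form a separated set, so their total weight is at most $\kappa$. Take expectations. ∎

**Lemma 5.6 (Loud traffic is bounded by quiet traffic).** *For a fixed local weight $F$, w.o.p. $R_F\le Q_F+24A_F+o(T)$.*

*Proof.* We first show that w.o.p.

$$H_F\ge\varepsilon R_F-o(T). \tag{2}$$

If $v$ is loud, the other packets within distance 1 have total sending probability at least $3\varepsilon/2$. So $\Pr_t[h_v=1]\ge1-e^{-3\varepsilon/2}\ge\varepsilon$.

Let $\theta=T^{1/4}$. By Lemma 5.5, the loud packets with $C_v\le\theta$ contribute at most $\kappa\theta$ to each $H_F(t)$. By Fact 5.1(b), w.o.p. their contribution to $H_F$ is at least $\varepsilon$ times their contribution to $R_F$, minus $o(T)$.

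For packets with $C_v>\theta$, we use $\Pr_t[h_v=0]\le e^{1-C_v}$. The function $Ce^{1-C}$ is decreasing for $C\ge1$, so Lemma 5.5 gives

$$\mathbb E_t\sum_{v:\,C_v>\theta}F(v)p_v(1-h_v)\le\sum_{v:\,C_v>\theta}\frac{F(v)p_v}{C_v}\,C_ve^{1-C_v}\le\kappa\theta e^{1-\theta}.$$

Sum over $I$ and apply Markov's inequality. W.o.p., these packets contribute at most 1 less to $H_F$ than to $R_F$. This proves (2).

Now combine (2) with Lemma 5.3, divide by $\varepsilon$, and use $8\delta=\varepsilon/2$:

$$R_F\le(Q_F+R_F)/2+12A_F+o(T).$$

Rearranging proves the lemma. ∎

The next lemma handles hidden terminals. Its point is the small factor in front of the loud traffic.

**Lemma 5.7 (Quiet traffic mostly succeeds).** *W.o.p., $Q_f\le2A_g+8\varepsilon\kappa(R_g+J)+o(T)$.*

*Proof.* For any $v$ and $y$, the triangle inequality gives $d(x,v)/2\ge d(x,y)/3$ or $d(v,y)\ge d(x,y)/3$. So one of $f(v)$ and $w(v,y)$ is at most $g(y)$, and

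$$f(v)\,w(v,y)\le g(y)\big(f(v)+w(v,y)\big).$$

Applying Lemma 5.5 to $f$ and to $w(\cdot,y)$ yields

$$\sum_{v\text{ quiet}}f(v)\,w(v,y)\,p_v\le4\varepsilon\kappa\,g(y). \tag{3}$$

Let $D_t$ be the sum of $f(v)$ over the quiet packets that send and are clear in slot $t$. These packets succeed, so $\sum_{t\in I}D_t\le A_g$. Two senders within distance 1 of each other are not clear, so $D_t\le\kappa$.

By Markov's inequality, and by Lemma 5.5 for the quiet interferers,

$$\Pr\nolimits_t[v\text{ is not clear}]\le2\varepsilon\kappa+\sum_{v'\text{ loud}}w(v,v')p_{v'}+\min\Big\{1,\sum_{z\in Z_t}w(v,z)\Big\}.$$

Multiply by $f(v)p_v$ and sum over quiet $v$. The first term gives $2\varepsilon\kappa Q_f(t)\le Q_f(t)/2$. By (3), the second gives at most $4\varepsilon\kappa R_g(t)$. By Lemma 5.5 and (3), the third gives at most

$$\min\Big\{2\varepsilon\kappa,\ 4\varepsilon\kappa\sum_{z\in Z_t}g(z)\Big\}\le4\varepsilon\kappa J(t).$$

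Whether $v$ sends is independent of whether it is clear. Therefore

$$\mathbb E_tD_t\ge Q_f(t)/2-4\varepsilon\kappa\big(R_g(t)+J(t)\big).$$

By Fact 5.1(b), w.o.p. $\sum_t\mathbb E_tD_t\le A_g+o(T)$, and the lemma follows. ∎

**Lemma 5.8 (Total pressure).** *In either model, w.o.p.*

$$\sum_{t\in I}\pi_t\le\frac{\delta T}{2048}+31\Lambda+o(T).$$

*Proof.* For conflict graphs, use Lemma 5.4. In a $\kappa$-bounded network, Lemma 5.5 gives $Q_g\le2\varepsilon\kappa T$. Lemma 5.6 with $F=g$ then gives

$$R_g\le2\varepsilon\kappa T+24A_g+o(T).$$

Substitute this into Lemma 5.7. Since $192\varepsilon\kappa\le1$,

$$Q_f\le16\varepsilon^2\kappa^2T+3\Lambda+o(T).$$

By Lemma 5.6 with $F=f$,

$$\sum_{t\in I}\pi_t\le Q_f+R_f+J\le2Q_f+24A_g+J+o(T)\le32\varepsilon^2\kappa^2T+31\Lambda+o(T).$$

Finally, $32\varepsilon^2\kappa^2=2^{-15}\varepsilon=\delta/2048$. ∎

### 5.6 From pressure to throughput

*Proof of Theorem 1.1.* Let $N\le\Lambda$ be the number of packets injected near $x$ during $I$. The claimed inequality is trivial when $N>T$.

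For each such packet $u$, let $E_u$ be the interval of slots of $I$ in which it is active. Then $B_x(I)=|\bigcup_uE_u|$. Let $j(u)\ge0$ be the number of epochs that $u$ completes within $I$ without succeeding. The interval $E_u$ lies within $u$'s first $j(u)+1$ epochs, so

$$|E_u|\le K(2^{j(u)+2}-2)<4K2^{j(u)}.$$

Call $j$ **short** if $2^j\le T^{1/4}$, and **long** otherwise. Every packet falls into one of four cases.

**Case 1: $j(u)=0$.** These packets cover at most $2KN$ slots.

**Case 2: epoch $j(u)$ is not calm.** This epoch lies in $E_u$, so $\sum_{t\in E_u}\pi_t\ge(\delta/96)|E_u|$. A minimal subfamily of these intervals with the same union covers no slot more than twice. So these packets cover at most $(192/\delta)\sum_{t\in I}\pi_t$ slots.

**Case 3: $u$ is unlucky at $j(u)$, and $j(u)$ is long.** By Lemma 5.2, the probability that any of the first $T$ packets is unlucky at any long index is at most $T\cdot2T^{-b/4}=2T^{-c-1}$. Outside this event, the case does not occur when $N\le T$.

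**Case 4: $u$ is unlucky at $j(u)$, and $j(u)$ is short.** The bad luck of different packets is correlated, so we group packets by injection time. Define

$$e_u=\sum_{j\text{ short}}4K2^j\,\mathbf 1[u\text{ is unlucky at }j].$$

By Lemma 5.2, $e_u$ has mean at most $K$ given the history up to $u$'s injection.

Cut time into blocks of $m=\lceil4KT^{1/4}\rceil$ slots, beginning at the start of $I$. Let $\mathcal U_k$ be the set of those among our $N$ packets that are injected in block $k$, keeping only the first $m$ if there are more. Put

$$W_k=\min\Big\{2m,\sum_{u\in\mathcal U_k}e_u\Big\}-K|\mathcal U_k| .$$

A Case 4 packet from block $k$ has $|E_u|\le\min\{e_u,m\}$, so $E_u$ lies in blocks $k$ and $k+1$. If no packet was omitted from $\mathcal U_k$, these packets cover at most $W_k+K|\mathcal U_k|$ slots. Otherwise they cover at most $2m=2|\mathcal U_k|$ slots. Since $W_k+K|\mathcal U_k|\ge0$, Case 4 covers at most $\sum_kW_k+(K+2)N$ slots in all.

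Each $W_k$ has nonpositive mean given the history before block $k$. It is determined by the end of block $k+1$, and $|W_k|\le Km=O(T^{1/4})$. Apply Azuma's inequality to the even and odd blocks separately. W.o.p., $\sum_kW_k\le o(T)$.

**Combining the cases.** By Lemma 5.8, except with probability $2T^{-c-1}+\exp(-T^{\Omega(1)})$,

$$B_x(I)\le\frac{192}{2048}\,T+\Big(3K+2+\frac{192\cdot31}{\delta}\Big)\Lambda+o(T).$$

Since $K\ge128/\delta$, the coefficient of $\Lambda$ is at most $50K=M$. Also $192/2048<1/10$. The theorem follows for all $T$ above a threshold $T_0(c,\kappa)$. ∎

### 5.7 Channel access bounds

*Proof of Theorem 1.2.* The first $T$ slots of a packet's life meet only epochs $j\le\log T$. In each slot, whatever the past, the packet accesses the channel with probability at most $2r$. Its number of accesses is thus dominated by a sum of independent indicators with mean at most

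$$\sum_{j\le\log T}2Kj\le2K\log^2T .$$

By a Chernoff bound, the sum exceeds $4K\log^2T$ with probability at most $\exp(-\tfrac23K\log^2T)\le T^{-c-2}$. ∎

*Proof of Corollary 1.3.* Let $T=2ML$. If $u$ does not succeed during $I$, then $B_x(I)=T$. If also $\Lambda_x(I)\le L$, the inequality of Theorem 1.1 fails. Adding the failure probability of Theorem 1.2 gives at most $T^{-c}+T^{-c-2}\le L^{-c}$. ∎

*Proof of Corollary 1.4.* Delete all slots with no active packet. No packet observes the change, so the result is an execution against another adaptive adversary. Apply Theorem 1.1 to its first $t$ slots. If all of them have active packets, then $t\le t/10+M(N_t+J_t)$, so $t\le2M(N_t+J_t)$. Every packet has then lived for at most $t$ slots, and Theorem 1.2 applies. ∎

### 5.8 Adversarial queuing

The load of an interval includes packets left over from earlier, and there may be no slot in which the whole network is empty. We therefore show that an old packet is unlikely unless there were much older packets around it before.

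*Proof of Theorem 1.5.* Let $a(x,t)$ be the largest age of a packet near $x$ in slot $t$, or 0 if there is none. Treat slots $t\le0$ as empty and unjammed. We prove by induction on $t$ that

$$\Pr[a(x,t)\ge L]\le L^{-c}\qquad\text{for all $x$ and all integers }L\ge\max\{S,T_0\}. \tag{4}$$

This is trivial for $t\le0$.

Let $I$ be the $2L$ slots ending at $t$. If $L\le a(x,t)\le2L$, then $B_x(I)\ge L$. By Theorem 1.1, outside an event of probability $(2L)^{-c}$, this forces

$$\Lambda_x(I)\ge0.8L/M. \tag{5}$$

We next bound the probability of (5). Scan the sites in order of increasing distance from $x$, and keep a site if it is at distance more than 1 from all sites kept so far. The kept set $Y$ is separated, so $\sum_{y\in Y}g(y)\le\kappa$, where $g(y)=\varphi(d(x,y)/3)$. Every packet $v$ is near some $y\in Y$ with $g(y)\ge g(v)$.

Write $a_y=a(y,t-2L)$. Every packet near $y$ that is active during $I$ was injected in the last $2L+a_y$ slots. So there are at most $\lambda(2L+a_y+S)\le\lambda(3L+a_y)$ such packets. Also $J_x(I)\le3\lambda L$. Hence

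$$\Lambda_x(I)\le\lambda(8\kappa L+V),\qquad\text{where }V=\sum_{y\in Y}g(y)\,a_y\,\mathbf 1[a_y\ge2L].$$

If $V<2\kappa L$, then $\Lambda_x(I)\le10L/(13M)$, and (5) fails. By the induction hypothesis and $c\ge2$,

$$\mathbb E\big[a_y\mathbf 1[a_y\ge2L]\big]\le(2L)^{1-c}+\sum_{k>2L}k^{-c}\le2(2L)^{1-c}.$$

Markov's inequality now gives $\Pr[V\ge2\kappa L]\le2(2L)^{-c}$.

We conclude that $\Pr[L\le a(x,t)\le2L]\le3(2L)^{-c}$. Summing this bound over $L,2L,4L,\dots$ gives $3L^{-c}/(2^c-1)\le L^{-c}$, which proves (4).

For the consequences, take $L=\max\{S,T_0\}$. If $a(x,t)<L$, at most $2\lambda L$ packets are active near $x$ in slot $t$. If $a(x,t+L)<L$, all packets injected near $x$ in slot $t$ have succeeded within $L$ slots. There are at most $S$ of them, so Theorem 1.2 and a union bound give the energy claim. ∎

### 5.9 Lower bounds

*Proof of Theorem 1.6.* Consider a star; a single edge is the star with one leaf. We place packets on distinct leaves, address them to the center, and jam only the center. The load of an interval is then its number of active packets plus its number of jammed slots.

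Every listener hears silence. So a packet's behavior until it succeeds is described by a random set $\Sigma$ of ages at which it sends. These sets are independent and identically distributed. We may assume that $M'$ is a positive integer. Let $\gamma=1/(4M')$.

**(a)** Let $T=(4M')^i$. Inject one packet, jam the first $\gamma T$ slots, and jam each later slot independently with probability $\gamma$. Let $k=|\Sigma\cap(\gamma T,T]|$. The packet fails throughout its first $T$ slots with probability $\mathbb E\gamma^k$.

Except with probability $e^{-\gamma T/3}$, at most $2\gamma T$ of these slots are jammed at random. In that case the load is at most $1+3\gamma T\le T/M'$. By Jensen's inequality and responsiveness, for all large $i$,

$$\gamma^{\mathbb Ek}\le\mathbb E\gamma^k\le1/T+e^{-\gamma T/3}\le T^{-1/2}=\gamma^{i/2}.$$

So $\mathbb Ek\ge i/2$. The intervals $(\gamma T,T]$ are disjoint for different $i$. Summing over $i$ gives

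$$\mathbb E\,|\Sigma\cap[1,L]|\ge\tfrac15(\log_{4M'}L)^2\qquad\text{for all }L\ge L_0, \tag{6}$$

where $L_0$ depends only on $M'$ and $T'$. The left side is the expected number of sends while the receiver is jammed for $L$ slots.

**(b)** Let $n=T$ be a large multiple of $4M'$, and suppose that some algorithm is $(M',T')$-responsive on this star. Then (6) holds for it. Jam the first $\gamma T$ slots and inject a packet $u$ in slot 1. In each of the slots $1,\dots,T$, generate an independent Poisson number of further packets with mean $\gamma$, and inject each on an unused leaf while one remains.

For $\gamma T<t\le T$, count the generated packets whose set $\Sigma$ prescribes a send in slot $t$. This number is Poisson with mean

$$\gamma\,\mathbb E\,|\Sigma\cap[1,t]|\ge\tfrac{\gamma}{5}\big(\log_{4M'}(\gamma T)\big)^2\ge3\ln T,$$

provided $T$ is large in terms of $M'$ and $T'$. It is therefore at most 1 with probability at most $(1+3\ln T)T^{-3}$.

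So, with probability $1-o(1)$, every unjammed slot has at least two prescribed sends, and at most $2\gamma T$ further packets are generated. On this event the leaves do not run out, and by induction on $t$ no packet succeeds in the first $T$ slots. Yet the load is at most $1+3\gamma T\le T/M'$. This contradicts responsiveness for $u$. ∎

## 6 Conclusion and Future Work

Constant throughput with polylogarithmic energy does not require packets to share a view of the channel. Against adaptive, non-reactive jamming, it is achievable locally in every conflict graph, and in every network of bounded growth even with hidden terminals.

Several questions remain. Our slowdown is $O(\kappa^2)$, and Theorem 1.6(b) shows only that the guarantee cannot be uniform over all radio networks. What is the right dependence on $\kappa$, and can it be attained without knowing $\kappa$? Theorem 1.5 tolerates a small constant rate of jamming; can an energy-efficient algorithm approach the rates handled in [14]? Finally, our accounting gives each packet a fixed weight, so it does not cover packets that move.
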